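# HOW FAR MOMENTUM CAN ACCELERATE THE METHOD OF SQUARED MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**1.** This paper concerns the problem

$$\min F(x)\quad\text{subject to}\quad h(x)\le 0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, $F$ is strongly convex with modulus 1, and each $h^i$ is convex with Lipschitz constant 2. Superscripts label components and subscripts label iterations. Products, squares, moduli and logarithms of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm.

Evtushenko [1] removes the sign constraints on the multipliers by squaring them. Put

$$N(x,w)=F(x)+\langle w^2,h(x)\rangle,\qquad \Phi(w)=\min_x N(x,w)=N(x(w),w).$$

The dual problem is then the unconstrained maximization of $\Phi$, whose gradient is $2w\,h(x(w))$. Where $N_x=0$, the $w$-equations of methods (8) and (9) of [1] are gradient ascent on $\Phi$. Theorem 3 of [1] gives local convergence of these methods and of their difference schemes.

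Since $w$ is free, one may add momentum to the ascent. Up to logarithms, we determine how much is gained by any sequence of bounded parameters fixed in advance. The methods are

$$y_k=w_k+\nu_kv_k,\qquad w_{k+1}=w_k+\beta_kv_k+\alpha_k\,y_kg_k, \tag{2}$$

where $g_k=h(x(y_k))$, $v_k=w_k-w_{k-1}$ and $w_{-1}=w_0$. A *schedule* is an infinite sequence of numbers $0\le\alpha_k\le1$, $0\le\nu_k\le\beta_k\le1$ that depends neither on the problem nor on the stopping time. The cases $\nu_k=0$ and $\nu_k=\beta_k$ are the methods of Polyak [2] and Nesterov [3].

**Definition:** Problem (1) with a starting point $w_0>0$ is *admissible* if it has a Kuhn–Tucker pair $(x_*,\lambda)$ with $h^i(x_*)\ge-1$ for all $i$, $\sum\lambda^i\le1$ and $V(w_0)\le1$, where

$$V(w)=\sum_i\Big[\lambda^i\ln\frac{\lambda^i}{(w^i)^2}-\lambda^i+(w^i)^2\Big].$$

It is *regular quadratic* if in addition $F=\|x\|^2/2$, $h$ is affine, the active gradients at $x_*$ are independent, and strict complementarity holds.

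Regular quadratic problems satisfy all the hypotheses of Theorem 3 of [1]. For a given schedule, let $e_k$ be the supremum of $\|x(w_k)-x_*\|^2$ over these problems, in all dimensions. Write $G(w)=F(x_*)-\Phi(w)$.

**Theorem 1:** For every schedule, either $e_k$ does not tend to zero, or for all sufficiently large $K$

$$e_K\ge\frac1{40\,K^{6/5}(\ln K)^3}.$$

**Theorem 2:** There are an absolute constant $C$ and a schedule, with constant $\alpha_k$ and $\nu_k=\beta_k$, such that on every admissible problem

$$\tfrac12\|x(w_k)-x_*\|^2\le G(w_k)\le C\Big(\frac{\ln k}{k}\Big)^{6/5},\qquad k\ge2.$$

So the best worst-case exponent of a schedule is $6/5$. We also show that Nesterov's usual schedule falls under the first alternative of Theorem 1, already for $n=m=2$.

For non-negative least squares in squared variables, Chou, Maly and Mayrink Verdun [4] proved the rate $O(1/t)$ for the gradient flow and observed numerically that momentum helps. The theory of hidden convexity in [5] needs a change of variables with a Lipschitz inverse, which squaring lacks at zero. I know of no earlier accelerated global rate for (2), and of no matching lower bound.

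The loss in Theorem 1 is a property of the methods (2) in squared variables. In the original multipliers, the accelerated entropy method [6] attains $O(k^{-2})$ on admissible problems. This distinguishes Theorem 1 from the oracle bound [7] for entropy-smooth functions. The bound [8] concerns Polyak's method on convex functions, and it uses memory weights like the $\sigma_k$ below.

The closest work is that of Papazov, Pesme and Flammarion [9]. For a continuous-time model they found that momentum lowers $\ln w$ by a multiple of $\int(\dot w/w)^2dt$, and they used this to describe which solution is selected. We use the same drift to keep two needed multipliers near zero, much as vibration holds up Kapitza's inverted pendulum [10].

Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

**2.** We first study one component of (2), regarding $g_k$ as a given sequence of numbers. Let $w_{k-1},w_k>0$ and $r_k=\ln(w_k/w_{k-1})$. If $|r_k|$ and $|g_k|$ are below a small absolute constant, then $w_{k+1}>0$ and

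$$r_{k+1}=\beta_kr_k+\alpha_kg_k-\delta_k, \tag{3}$$

$$|\delta_k|\le C(\beta_kr_k^2+\alpha_k^2g_k^2),\qquad \delta_k\ge c\,r_{k+1}^2-\alpha_k^2g_k^2. \tag{4}$$

Indeed, put $u=1-e^{-r_k}$ and $z=\beta_ku+\alpha_kg_k(1+\nu_ku)$. Then $r_{k+1}=\ln(1+z)$, so

$$\delta_k=\beta_k(r_k-u)-\alpha_k\nu_kg_ku+[z-\ln(1+z)].$$

Now (4) follows from Taylor's formula and $|\alpha_k\nu_kg_ku|\le\beta_ku^2/4+\alpha_k^2g_k^2$.

Fix $K$ and define

$$\rho_0=0,\quad\rho_{k+1}=\beta_k\rho_k+\alpha_k,\qquad \sigma_K=1,\quad\sigma_k=1+\beta_k\sigma_{k+1},$$

$$\pi_k=\alpha_k\sigma_{k+1},\qquad t_k=\sum_{i<k}\pi_i,\qquad S=t_K,\qquad\tau=1+\max_{k\le K}\rho_k\sigma_k.$$

The number $t_k$ serves as the time reached at step $k$. We have

$$\pi_k\le\tau,\qquad \sum_{k\le i<l}\rho_i\le t_l-t_k+\tau,\qquad \sum_{k\le K}\rho_k=S,\qquad\sum_{k\le K}\rho_k^3\le3\tau S. \tag{5}$$

The first three relations follow from $\rho_{k+1}\sigma_{k+1}=\rho_k(\sigma_k-1)+\pi_k$. For the last, multiply $\rho_{k+1}^3\le\beta_k\rho_k^3+3\rho_{k+1}^2$ by $\sigma_{k+1}$ and sum.

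**Lemma 1:** Let $w_0>0$ and $|g_k|\le a$ for $k<l$, where $l\le K$ and $a\tau$ is below a small absolute constant. Then for $k\le l$ we have $w_k>0$, $|r_k|\le2a\rho_k$, $\frac12\le y_k/w_k\le2$, and

$$\Big|\ln\frac{w_l}{w_k}-\sum_{k\le i<l}\pi_ig_i\Big|\le Ca\tau\,[1+a(t_l-t_k)], \tag{6}$$

$$\ln\frac{w_l}{w_0}\le\sum_{i<l}\pi_ig_i-c\sum_{i\le l}\sigma_ir_i^2+Ca\tau+a^2S. \tag{7}$$

*Proof.* Let $Q_0=0$ and $Q_{k+1}=\beta_k(Q_k+\rho_k^2)$. Since $\rho_{k+1}^2\le\beta_k^2\rho_k^2+2\alpha_k\rho_{k+1}$, induction gives $Q_k+\sigma_k\rho_k^2\le2\tau\rho_k$. A second induction, using (3) and (4), gives positivity and

$$|r_k|\le a\rho_k+Ca^2(\rho_k+Q_k)\le2a\rho_k\le2a\tau.$$

This also bounds $y_k/w_k$.

By (3), the quantity $\ln w_k+(\sigma_k-1)r_k$ has increment $\pi_kg_k-\sigma_{k+1}\delta_k$. It differs from $\ln w_k$ by at most $2a\tau$. The first bound in (4) gives $\sigma_{k+1}|\delta_k|\le Ca^2(\tau\rho_k+\pi_k)$, which with (5) proves (6). The second bound in (4) proves (7). ∎

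The next lemma limits the momentum of a convergent schedule. Its proof counts sign changes in the manner of Sturm.

**Lemma 2:** Suppose that $\|x(w_k)-x_*\|\to0$ uniformly over regular quadratic problems with $n=m=2$. Then for all large $K$

$$S\le CK^{4/3},\qquad\tau\le CK^{2/3},\qquad\sum_{k\le K}\rho_k^2\le CK^{5/3}. \tag{8}$$

*Proof.* Mark the two constraints by one and two primes. Put

$$\mu=[8(S+K)]^{-1/2},\quad a'=(\mu,-\mu),\quad a''=(0,1),\quad\lambda'=\tfrac12,\quad\lambda''=\tfrac\mu8.$$

Take $x_*=\lambda'a'+\lambda''a''$, $h'=\langle a',x_*-x\rangle$ and $h''=\langle a'',x_*-x\rangle$. Then $x(w)=w'^2a'+w''^2a''$ and

$$g'=2\mu^2(\lambda'-y'^2)-\mu(\lambda''-y''^2),\qquad g''=\lambda''-y''^2-\mu(\lambda'-y'^2).$$

All starting points $w_0=(s,\sqrt{\lambda''})$ with $1/4\le s\le1/\sqrt2$ are admissible.

We claim that $\|g_k\|_\infty<1$ for all $k$ and $s$, once $K$ is large. The norm $\|x(w)\|$ is within constant factors of $\mu w'^2+w''^2$, and $\|x_*\|\le\mu$. Hence

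$$\|g_k\|_\infty\le C\big(\mu+\|x(w_k)\|+\|x(w_{k-1})\|\big).$$

By uniform convergence, the claim holds for $k\ge k_0$, with $k_0$ independent of $K$. For $k<k_0$, induction gives $|w_k|\le6^kw_0$ and $\|g_k\|_\infty\le C\,36^{k_0}\mu<1$.

If $w''_k=0$, then $\|x(w_k)-x_*\|\ge\lambda''/\sqrt2$. So there is $K'\ge K$ with $w''_{K'}\ne0$ for every $s$. The sequence $w_0'',\dots,w''_{K'}$ has no two consecutive zeros, since it would vanish from then on. At a zero $w_k''=0$ we have

$$w''_{k+1}=-(\beta_k+\alpha_k\nu_kg''_k)\,w''_{k-1},$$

so its neighbours have opposite signs. The number of sign changes is therefore locally constant in $s$. For $s=1/\sqrt2$ the sequence is constant. Consequently all its terms are positive for every $s$.

Take $s=1/4$ and $k<K$. We have

$$w''_{k+1}=(1+\alpha_kg''_k)y''_k+(\beta_k-\nu_k)v''_k.$$

Thus $y''_k>0$, for otherwise $v_k''<0$ and $w''_{k+1}\le0$.

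By induction, $v''_k\le0$ and $|v'_k|\le\mu^2\rho_k$. Indeed, these bounds up to step $k$ give $(y''_k)^2\le\lambda''$ and $|y'_k-\frac14|\le2\mu^2S\le\frac14$. Hence $g''_k\le-\mu/8$ and $|g'_k|\le\mu^2$, which gives the bounds at step $k+1$.

It follows that $y''_k\ge w''_{k+1}$, and another induction gives $-v''_k\ge\mu\rho_kw''_k/8$. Since $v''_{i+1}\le\beta_iv''_i$,

$$0<w''_K\le w''_k+(\sigma_k-1)v''_k.$$

Therefore $\rho_k(\sigma_k-1)\le8/\mu$. Also $\rho_{k+1}\le\rho_k(\sigma_k-1)+1$, so $\tau\le2+16/\mu\le C\sqrt{S+K}$.

Finally, (5) and Hölder's inequality give $S^2\le3\tau K^2$ and $\sum\rho_k^2\le S\sqrt{3\tau}$. Together these bounds imply (8). ∎

For a constant step $\alpha>0$ and $\beta_k=k/(k+r)$ with $r>0$, induction gives $\rho_k\ge\alpha k/(r+1)$. This contradicts (8). So Nesterov's schedule does not converge uniformly on two-dimensional regular quadratic problems, whatever the value of $r$.

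**3.** We now prove Theorem 1. Assume $e_k\to0$, so that (8) holds. Let $A\ge1$ be an absolute constant, to be chosen at the end. The constants $c,C$ will not depend on $A$. All estimates hold for large $K$, and $o(\cdot)$ refers to $K\to\infty$. Put

$$L=\ln K,\quad T=K^{6/5}L^2,\quad\varepsilon=\frac1T,\quad a=K^{-4/5},\quad T_j=AL^3j^3,\quad b_j=\frac4{AL^2j^2}.$$

Let $J$ be the set of integers $j$ with $T\le T_j$ and $T_{j+1}\le S$. It may be empty, and it has $O(K^{4/9})$ elements. Let $k_j$ be the first index with $t_k\ge T_j$. For $j\in J$, call $I_j=[k_j,k_{j+1})$ a *window*.

Note that $b_j=4A^{-1/3}T_j^{-2/3}$. By (5) and (8), $a\tau=o(1)$, $a^2S=o(1)$, $a^2\tau=O(K^{-14/15})$, and for $j\in J$

$$K^{-9/10}\le b_j\le4T^{-2/3}=o(a),\qquad b_j(t_{k_{j+1}}-t_{k_j})=(12+o(1))L. \tag{9}$$

Thus, for each $j\in J$, (6) takes the form

$$\ln\frac{w_l}{w_k}=\sum_{k\le i<l}\pi_ig_i+o\Big(1+\frac{b_j(t_l-t_k)}L\Big). \tag{10}$$

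*The problem.* The variables are $\xi$, $\zeta$ and $x^j$ $(j\in J)$, and $F$ is half the sum of their squares. With $p=1/(20L)$ and $\kappa=\sqrt{\varepsilon/(2p)}$, the constraints are

$$h^\pm=\varepsilon\mp\xi-\kappa\zeta,\qquad h^j=b_j-x^j-\theta_j\xi,\qquad\hat h^j=2b_j-x^j. \tag{11}$$

The numbers $\theta_j\in[-1,1]$ are still to be found. Whatever their values, the solution is $\xi=0$, $\zeta=2\kappa p$, $x^j=2b_j$. Its multipliers are $\lambda^\pm=p$, $\lambda^j=0$, $\hat\lambda^j=2b_j$. The active gradients are independent and complementarity is strict. The components of $x(y)$ are

$$\xi=(y^+)^2-(y^-)^2+\sum_j\theta_j(y^j)^2,\quad\zeta=\kappa[(y^+)^2+(y^-)^2],\quad x^j=(y^j)^2+(\hat y^j)^2. \tag{12}$$

The plan is that $w^j$ grows during $I_j$ and is then displaced by $\hat w^j$. This gives $\xi$ one pulse in each window. The pulses alternate in sign, and the negative term in (7) then stops $w^\pm$ from growing. A fixed point argument supplies the sizes and times of the pulses.

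*Trial data.* Let $\mathcal C$ consist of all collections of numbers $\theta_j$, $u^j_k$ $(k<k_j)$ and $\xi_k$ $(k<K)$ with the following properties:

- $|\theta_j|\le1$ and $0\le u^j_k\le K^{-3}$;
- $|\xi_k|\le K^{-3}$ outside the windows;
- $|\xi_k|\le b_j$ on $I_j$, with $\sum_{I_j}\pi_k\xi_k=(-1)^j$ and $\sum_{I_j}\pi_k|\xi_k|\le2$.

This set is compact and convex. It is non-empty by (9), since $\xi_k$ may be taken constant on each window. Every element satisfies

$$\Big|\sum_{k\le i<l}\pi_i\xi_i\Big|\le6\qquad(k\le l\le K). \tag{13}$$

Given an element of $\mathcal C$, run (2) with

$$g_k^\pm=\varepsilon\mp\xi_k-\kappa^2[(y_k^+)^2+(y_k^-)^2],\qquad g^j_k=b_j-X^j_k-\theta_j\xi_k,\qquad\hat g^j_k=2b_j-X^j_k.$$

Here $X^j_k=u^j_k$ for $k<k_j$, and $X_k^j=(y^j_k)^2+(\hat y^j_k)^2$ for $k\ge k_j$. Take $w_0^\pm=K^{-2}$, and choose the other starting values so that

$$w^j_{k_j}=K^{-2},\qquad\hat w^j_{k_j}=K^{-10}.$$

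Before $k_j$ these two recurrences are linear, and they preserve positivity by Lemma 1. So the starting values are positive, unique and continuous functions on $\mathcal C$.

*The pulses.* We claim that

$$(y^j_k)^2\le Cb_j\ \text{ on }I_j,\qquad(y^j_k)^2\le CK^{-4}\ \text{ off }I_j,\qquad P_j:=\sum_{I_j}\pi_k(y^j_k)^2\ge L. \tag{14}$$

For $k\le k_j$, apply (10) and (13) between $k$ and $k_j$. This gives

$$(y^j_k)^2+(\hat y^j_k)^2\le CK^{-4},\qquad\ln(1/\hat w^j_0)\le10L+3b_jt_{k_j}+1\le CjL. \tag{15}$$

After $k_j$, both squared components stay below $Cb_j$. To see this, assume inductively that $|g^j_i|,|\hat g_i^j|\le a$ for $i<l$. Let $w$ denote either component, and let $k\in[k_j,l]$ be the last index with $w_k^2\le16b_j$. Suppose $k<l$. For $k<i<l$ we have $X_i^j\ge w_i^2/4>4b_j$. Hence (10) and (13) give $w_l\le Cw_{k+1}\le2Cw_k$. So $w_l^2\le Cb_j$ in either case. Then $|g^j_l|,|\hat g^j_l|=o(a)$, which closes the induction.

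Put $s_k=b_j(t_k-t_{k_j})/L$. Since $g_k^j-\hat g_k^j=-b_j-\theta_j\xi_k$, formula (10) gives

$$\ln(w^j_k/\hat w^j_k)=(8-s_k)L+O(1)+o(s_k)\qquad(k\ge k_j).$$

For $k\ge k_{j+1}$ we have $s_k\ge11$, so $w^j_k\le K^{-2}$. This proves the first two bounds in (14).

Let $l$ be the first index with $s_l\ge4$. Then $l\in I_j$ and $s_lL=4L+o(1)$. For $k_j\le k\le l$, (10) gives $\hat w^j_k\le CK^{-10+8}$. Since $w^j_l\le1$, (10) also gives

$$2L\ge\ln(w^j_l/w^j_{k_j})\ge4L-P_j-C.$$

This completes the proof of (14).

*The trapped multipliers.* We claim that

$$0<w^\pm_l\le CK^{-2}\qquad(l\le K). \tag{16}$$

Assume inductively that $|g_k^\pm\pm\xi_k|\le\varepsilon$ for $k<l$. It suffices to prove (16) at step $l$, because it implies $(y_l^\pm)^2\le p$ and so extends the assumption to $k=l$. Fix one sign and omit it. By (7) and (13),

$$\ln(w_l/w_0)\le\varepsilon t_l+7-cD,\qquad D=\sum_{k\le l}\sigma_kr_k^2.$$

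This proves (16) if $t_l\le9T$.

Otherwise let $q$ be the largest integer with $T_{2q}\le t_l$. Then $T_q\ge t_l/9>T$, so $I_q,\dots,I_{2q-1}$ are windows and end by step $l$. By (9) and (10), $\ln w$ changes by $\pm1+o(1)$ over each of them. Hence

$$\sum_{k\in U}|r_k|\ge q/2,\qquad U=(k_q,k_{2q}].$$

We show that indices with small $\sigma_k$ contribute at most $q/4$ to this sum. Let $\bar\sigma=q/(12Kb_q)$ and $U'=\{k\in U:\sigma_k\le\bar\sigma\}$. For every $i$,

$$\sum_{k\in U',\,k\ge i}\beta_i\cdots\beta_{k-1}\le\bar\sigma,$$

because the sum is at most $\sigma_{k'}$, where $k'$ is its first index. Unrolling (3) from $k_q$ therefore gives

$$\sum_{U'}|r_k|\le\bar\sigma\Big(|r_{k_q}|+\sum_{k_q\le i<k_{2q}}(|g_i|+|\delta_i|)\Big)\le\bar\sigma\big(1+2Kb_q+Ca^2K^{5/3}\big)\le\frac q4.$$

Here we used (4), (8), $a^2K^{5/3}=K^{1/15}$ and $Kb_q\ge K^{1/10}$. The Cauchy inequality on $U\setminus U'$ now yields

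$$D\ge\frac{\bar\sigma q^2}{16K}=\frac{q^3}{192K^2b_q}\ge\frac{c\,t_lT^{2/3}}{AL^3K^2}=\frac{cL^{1/3}}A\,\varepsilon t_l.$$

For large $K$ the term $cD$ exceeds $\varepsilon t_l$, and (16) follows.

*The fixed point.* Let $\omega_k$ be the expression for $\xi$ in (12) at $y_k$, with the $j$-th term omitted if $k\in I_j$. By (14) and (16), $|\omega_k|\le K^{-3}$. Define new data by

$$\tilde u^j_k=(y^j_k)^2+(\hat y^j_k)^2,\qquad\tilde\theta_j=\frac1{P_j}\Big[(-1)^j-\sum_{I_j}\pi_k\omega_k\Big],$$

with $\tilde\xi_k=\omega_k+\tilde\theta_j(y^j_k)^2$ on $I_j$ and $\tilde\xi_k=\omega_k$ outside the windows.

Then $\tilde u_k^j\le K^{-3}$ by (15), and $|\tilde\theta_j|\le2/L$ by (14). On $I_j$ we have $|\tilde\xi_k|\le Cb_j/L+K^{-3}\le b_j$. Moreover $\sum_{I_j}\pi_k\tilde\xi_k=(-1)^j$ and $\sum_{I_j}\pi_k|\tilde\xi_k|=1+o(1)$.

We have thus defined a continuous map of $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point. There, by (12), the constructed sequences are exactly the iterates of (2) on problem (11).

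It remains to check admissibility. The gradients in (11) have norm at most $\sqrt2$. The slacks at $x_*$, the sum of the multipliers and $\|w_0\|$ are all $o(1)$. By (15),

$$V(w_0)\le8pL+C\sum_{j\in J}b_j\,jL+o(1)\le\frac25+\frac CA+o(1).$$

This is less than 1 for a suitable $A$. Finally, by (16), the $\zeta$-components of $x(w_K)$ and $x_*$ differ by more than $\kappa p$. So $e_K\ge\kappa^2p^2=1/(40TL)$, which proves Theorem 1. ∎

The example depends on $K$ and on the schedule. Its unequal starting values are not essential. One can perturb $w_0^2$ to a rational vector and split each constraint into identical copies so that all starting values become equal. Splitting changes neither $x(w_k)$ nor $V(w_0)$, although it destroys the independence of the active gradients.

**4.** We turn to Theorem 2. The task is to show that, with a little less momentum, no admissible problem can oscillate enough for the drift to matter.

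For any $w$ and $y$,

$$\tfrac12\|x(w)-x(y)\|^2\le G(w)-G(y)+\langle h(x(y)),w^2-y^2\rangle\le2\|w^2-y^2\|_1^2. \tag{17}$$

The middle expression equals $N(x(y),w)-N(x(w),w)$, which gives the left bound. Its sum with the same expression for $(y,w)$ is at most $2\|x(w)-x(y)\|\,\|w^2-y^2\|_1$. Subtracting the left bound for $(y,w)$ gives the right bound.

Taking one argument equal to $\sqrt\lambda$, we obtain

$$\|x(w)-x_*\|^2\le2G(w),\qquad\langle h(x(y)),y^2-\lambda\rangle\le-G(y), \tag{18}$$

and $G(w)\le C(1+\|w\|^4)$. The definition of $V$ gives

$$\|w\|^2+\langle\lambda,|\ln(w^2/\lambda)|\rangle\le C(1+V(w)). \tag{19}$$

Inner products with $\lambda$ involve only the components with $\lambda^i>0$.

Let $\alpha_k=\alpha$ and $\nu_k=\beta_k=\beta=1-\gamma$. Suppose $V(w_k),V(w_{k-1})\le3$. Then $\|y_k\|$, $\|g_k\|_\infty$ and $\|w_{k+1}\|$ are bounded by absolute constants. By the right side of (17), we can fix an absolute $\alpha\le1/16$ such that $\alpha\|g_k\|_\infty\le1/2$ and

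$$G(w_{k+1})\le G(y_k)-\|w_{k+1}-y_k\|^2/\alpha. \tag{20}$$

The left side of (17) gives

$$G(y_k)\le G(w_k)-\tfrac2\alpha\langle w_{k+1}-y_k,\beta v_k\rangle+\beta^2\langle g_k,v_k^2\rangle.$$

Introduce the usual energy $E_k=G(w_k)+\|v_k\|^2/\alpha$ (compare [11]). Adding the last two inequalities and using $(1+\gamma)\beta^2\le1-\gamma$, we get

$$E_{k+1}\le E_k-\gamma\|v_k\|^2/\alpha\qquad\text{if }\ \alpha\max_ig_k^i\le\gamma. \tag{21}$$

For $\beta=0$ we have $w_{k+1}=w_k(1+\alpha g_k)$. From (18), (20) and $\langle\lambda,g_k^2\rangle\le8G(w_k)$,

$$V(w_{k+1})-V(w_k)\le2\alpha\langle g_k,w_k^2-\lambda\rangle+2\alpha^2\langle\lambda,g_k^2\rangle+\|v_{k+1}\|^2\le-\alpha G(w_{k+1}).$$

So the plain gradient method keeps $w_k>0$ and $V(w_k)\le1$, and it gives $G(w_k)\le1/(\alpha k)$.

**Lemma 3:** There are absolute constants $c_*,C_*$ with the following property. Let $\varepsilon,\gamma\in(0,1]$ and $\vartheta=\varepsilon^{1/3}/\gamma^2\le c_*$. On an admissible problem, restart with $v_0=0$ from a point $w_0$ such that $G(w_0)\le\varepsilon$, $V(w_0)\le2$, and $w_0^i>0$ whenever $\lambda^i>0$. Make $K=\lceil4\gamma/(\alpha\varepsilon)\rceil$ steps with $\nu_k=\beta_k=1-\gamma$. Then these components stay positive, $G(w_k)\le\varepsilon$ throughout, and

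$$G(w_K)\le\varepsilon/2,\qquad V(w_K)\le V(w_0)+C_*\vartheta.$$

*Proof.* Write $x_k=x(y_k)$, $V_k=V(w_k)$ and $d=\varepsilon^{1/3}$. Note that $\sqrt\varepsilon\le\gamma d$ and $\sqrt\varepsilon\le\vartheta\gamma^2$. Let $1\le l\le K$, and assume inductively that $V_k\le3$ for $k<l$.

If $k<l$ and $E_k\le\varepsilon$, then (17) and (18) give $\|x_k-x_*\|\le C\sqrt\varepsilon$. Hence $g^i_k\le C\sqrt\varepsilon\le\gamma$ for all $i$, and $|g_k^i|\le C\sqrt\varepsilon$ when $\lambda^i>0$. So (21) applies at every $k<l$, and

$$\max_{k\le l}\|v_k\|\le\sqrt\varepsilon\le\gamma d,\qquad\sum_{k\le l}\|v_k\|^2\le\frac{2\alpha\varepsilon}\gamma,\qquad\sum_{k\le l}\|v_k\|\le C. \tag{22}$$

*The oscillation of $g_k$.* Divide $[0,l)$ into consecutive intervals, closing each one as soon as its sum of $\|v_k\|$ reaches $d$. There are $M\le C/d$ intervals. On any two adjacent intervals the path of $y_k$ has length at most $Cd$. Let $\bar g_k$ be the mean of $g$ over the interval containing $k$. We show that

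$$\sum_{k<l}\|g_k-\bar g_k\|_\infty^2\le C\gamma d,\qquad\sum_{0<k<l}\|\bar g_k-\bar g_{k-1}\|_\infty\le Cd. \tag{23}$$

Let

$$\chi(s,t)=\frac{4st^2(s^2-t^2)}{(s^2+t^2)^2},\qquad\chi(0,0)=0.$$

This function is homogeneous of degree one and smooth off the origin, so it is Lipschitz. It vanishes for $s=t$, and

$$s\chi(s,t)=-t\chi(t,s),\qquad|s^2-t^2-s\chi(s,t)|\le2(s-t)^2.$$

By (17), $\|x_k-x_j\|^2\le\langle g_j-g_k,y_k^2-y_j^2\rangle$. Apply the properties of $\chi$ componentwise and use $\|g_k-g_j\|_\infty\le2\|x_k-x_j\|$. This yields

$$\tfrac12\|x_k-x_j\|^2\le-\langle g_ky_k,\chi(y_k,y_j)\rangle-\langle g_jy_j,\chi(y_j,y_k)\rangle+8\|y_k-y_j\|^4.$$

Let $I,I'$ be equal or adjacent intervals, and fix $j\in I'$. For $k\in I$, the vectors $\chi(y_k,y_j)$ have norm and total variation at most $Cd$. Since $\alpha g_ky_k=v_{k+1}-v_k+\gamma v_k$, summation by parts and (22) give

$$\Big|\sum_{k\in I}\langle g_ky_k,\chi(y_k,y_j)\rangle\Big|\le C\gamma d^2.$$

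So the mean of $\|g_k-g_j\|_\infty^2$ over $I\times I'$ is at most

$$C\big(\gamma d^2/|I|+\gamma d^2/|I'|+d^4\big).$$

Taking $I=I'$ bounds the first sum in (23) by $C(M\gamma d^2+Kd^4)\le C\gamma d$.

Every interval except the last satisfies $d^2/|I|\le\sum_I\|v_k\|^2$. By (22) and the Cauchy inequality, the jumps of $\bar g$ between such intervals total at most $C(\sqrt{M\varepsilon}+Md^2)\le Cd$. The last jump is at most $C\sqrt\varepsilon$. This proves (23).

*The drift.* For components with $\lambda^i>0$, (3) and (4) give by induction positivity and

$$|r_k|\le C\sqrt\varepsilon/\gamma\le C\vartheta\gamma,\qquad|r_{k+1}|\le(1-\gamma/2)|r_k|+2|g_k|.$$

Put $H=\sum_{k<l}\langle\lambda,g_k^2\rangle$ and $R=\sum_{k<l}\langle\lambda,|\delta_k|\rangle$. Young's convolution inequality and (4) give $R\le CH/\gamma^2$.

Let $z_k=\beta r_k+\gamma\ln(w_k/\sqrt\lambda)$. Then $\alpha g_k=z_{k+1}-z_k+\delta_k$. By (19), $\langle\lambda,|z_k|\rangle\le C\gamma$ for $k\le l$; for $k=l$ use $\ln w_l=\ln w_{l-1}+r_l$. Insert this expression for $g_k$ into the first term on the right of

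$$g_k^2\le2\bar g_kg_k+(g_k-\bar g_k)^2.$$

Summing by parts and using (23), we find

$$H\le C\gamma d+C\sqrt\varepsilon\,R\le C\gamma d+C\vartheta H.$$

For small $c_*$ it follows that $H\le C\gamma d$ and $R\le C\vartheta\gamma$.

*The progress.* From (2) and (3),

$$(V_{k+1}-V_k)-\beta(V_k-V_{k-1})=2\alpha\langle g_k,y_k^2-\lambda\rangle+2\langle\lambda,\delta_k\rangle+O(\|v_k\|^2+\|v_{k+1}\|^2).$$

The left sides for $k<l$ sum to $\gamma(V_l-V_0)+\beta(V_l-V_{l-1})$. The bounds on $v_l$ and $r_l$ give $|V_l-V_{l-1}|\le C\vartheta\gamma$. Using (18), (22) and the bound on $R$, we obtain

$$V_l+\frac{2\alpha}\gamma\sum_{k<l}G(y_k)\le V_0+C_*\vartheta\le3.$$

This closes the induction. Finally, $E_k$ does not increase, so (20) and (22) give

$$G(w_K)\le\frac1K\sum_{k=1}^KE_k\le\frac1K\Big(\frac{3\gamma}{2\alpha}+\frac{2\varepsilon}\gamma\Big)\le\Big(\frac38+C\vartheta\Big)\varepsilon\le\frac\varepsilon2.\qquad∎$$

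*Proof of Theorem 2.* Put $\varepsilon_j=2^{-j}$ and $\gamma_j=j2^{-j/6}$, so that $\vartheta_j=j^{-2}$. Choose $j_0$ such that $\gamma_j\le1$ and $j^{-2}\le c_*$ for $j\ge j_0$, and $C_*\sum_{j\ge j_0}j^{-2}\le1$.

The schedule begins with $\lceil2^{j_0}/\alpha\rceil$ plain gradient steps. It then runs the stages of Lemma 3 with $(\varepsilon_j,\gamma_j)$ for $j=j_0,j_0+1,\dots$. Each restart is made by setting $\nu_k=\beta_k=0$ at the first step of the stage.

By induction, $V\le2$ at the start of every stage, and $G(w_k)\le2^{-j}$ throughout stage $j$. That stage has length of order $j2^{5j/6}$, so its indices satisfy $k\le Cj2^{5j/6}$ and $j\le C\ln k$. Hence $G(w_k)\le C(\ln k/k)^{6/5}$. The bound on $\|x(w_k)-x_*\|$ is (18). ∎

The bounds of Theorems 1 and 2 differ by a power of $\ln k$, which is not determined here. Theorem 1 does not cover adaptive restarts, line searches, unbounded steps or parameters tuned to a known stopping time.

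## References

1. Yu. G. Evtushenko. Algorithms for solving non-linear programming problems. Optimization Techniques, IFIP Technical Conference, Novosibirsk, 1974.
2. B. T. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys., 1964, 4, No. 5, 1–17.
3. Yu. E. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl., 1983, 27, 372–376.
4. H.-H. Chou, J. Maly, C. Mayrink Verdun. Non-negative least squares via overparametrization. arXiv:2207.08437.
5. I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
6. Yu. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005, 103, 127–152.
7. J. M. Aguirre, D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.
8. J. Ma, J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.
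9. H. Papazov, S. Pesme, N. Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. AISTATS, 2024; arXiv:2403.05293.
10. P. L. Kapitza. Dynamic stability of a pendulum with an oscillating point of suspension. Zh. Eksp. Teor. Fiz., 1951, 21, 588–597.
11. C. Jin, P. Netrapalli, M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
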